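# On Finite Entailment with Counting along Regular Paths in Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite entailment of unions of conjunctive two-way regular path queries when the ontology can count the elements reachable along regular paths. For $\mathcal{ALCOI}$ with regular roles, we classify every fixed finite set of regular languages admitted in number restrictions: entailment is decidable if the set passes an effective test, and undecidable otherwise. The decidable cases are in 3ExpTime, and are 2ExpTime-complete if the counted languages are inverse-free or numbers are unary. For $\mathcal{ALCOQ}$ with regular roles, we admit counting along single-role paths whose lengths lie in fixed ultimately periodic sets, each containing a number at least two, and obtain a dichotomy between 2ExpTime-completeness and undecidability. Here transitive closure is decidable, but reflexive-transitive closure is not. These results extend the $\mathcal{ALCOI}$ half of a theorem of Gogacz et al. (2020) and correct its $\mathcal{ALCOQ}$ half.

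## 1 Introduction

Databases are finite, and queries over graph data follow paths of unbounded length. Ontologies for such data need paths too: a bound on the number of components of a device concerns everything reachable by part-of edges. This leads to finite entailment of path queries in description logics (DLs) that count along paths.

The closest earlier result is the main theorem of Gogacz et al. (2020). It states that finite entailment of unions of conjunctive queries with closure atoms is 2ExpTime-complete for $\mathcal{ALCOI}^+$, which cannot count, and for $\mathcal{ALCOQ}^+$, which counts along $r$ and $r^*$. The authors leave open both regular path queries and the logic $(\mathcal{ALCIQ}^-)^+$, which has inverses and forward counting.

Gutiérrez-Basulto et al. (2022) settled one-way path queries for $\mathcal{ALC}$. They later treated inverses, local counting, and restricted two-way queries (2024). Bednarczyk and Kieroński (2022) handled local queries over DLs with regular roles. Bednarczyk and Swoboda (2026) decide finite satisfiability for a fragment of PDL with loops, and report a decidability result, without a complexity bound, for conjunctive path queries modulo ontologies. These works count direct neighbours at most. Counting further away quickly leads to undecidability (Baader and Sattler 1999; Kazakov, Sattler, and Zolin 2007), and the other positive results on query entailment known to us concern transitive roles (Gutiérrez-Basulto, Ibáñez-García, and Jung 2018; Gogacz et al. 2019).

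We ask along which paths an ontology may count, when queries are arbitrary unions of conjunctive two-way regular path queries. For $\mathcal{ALCOI}$ we answer this for all finite sets of regular languages. For instance, $(rr)^*$ is admissible and $(rs)^*$ is not. For $\mathcal{ALCOQ}$ we answer it for regular languages over one role name that contain a word of length at least two. Our contribution is this boundary, and we claim no priority for the cases without counting along paths.

One consequence is a correction. With the reflexive closure defined by Gogacz et al. (2020), their problem for $\mathcal{ALCOQ}^+$ is undecidable. Their 2ExpTime bound does hold, even for two-way regular path queries, once number restrictions use $r^+$ instead of $r^*$. We also show that their open problem for $(\mathcal{ALCIQ}^-)^+$ is undecidable.

The upper bounds combine factorization forests, alternating automata on finite graphs, and the Herwig–Lascar theorem on free groups.

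## 2 Preliminaries

### 2.1 Description Logics

A *role* is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. A *path expression* $\pi$ is a regular expression over roles and tests $C?$. Concepts are given by
$$C,D ::= A \mid \{a\} \mid \neg C \mid C\sqcap D \mid \exists\pi.C \mid {\le}n\,L.C,$$
where $L$ is a regular language over roles. We use the usual abbreviations. Numbers are binary unless stated otherwise.

An element $y$ is a *$\pi$-successor* of $x$ if some walk from $x$ to $y$ spells a word of $\pi$; a test $C?$ stays at an element of $C$. The concept ${\le}n\,L.C$ holds at $x$ if at most $n$ elements of $C$ are $L$-successors of $x$. Individual names in the input denote themselves.

A *knowledge base* (KB) is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and assertions $C(a)$ and $\pi(a,b)$. We also allow CIs $C\sqsubseteq{\ge}n\,\pi.D$ with an arbitrary path expression $\pi$. For $S\subseteq\mathbb N$, let $r^S=\{r^n\mid n\in S\}$. We consider two families of logics.

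- **Case I.** Let $\mathcal L$ be a finite set of regular languages over roles. In $\mathcal{ALCOI}_{reg}[\mathcal L]$, concepts ${\le}n\,L.C$ require $L\in\mathcal L$. All roles may be used elsewhere.
- **Case Q.** Let $\mathbb S$ be a finite family of ultimately periodic subsets of $\mathbb N$. In $\mathcal{ALCOQ}_{reg}[\mathbb S]$, KBs contain no inverse roles, and ${\le}n\,L.C$ requires $L=r^S$ for a role name $r$ and $S\in\mathbb S\cup\{\{1\}\}$.

The logics $\mathcal{ALCOI}^+$ and $\mathcal{ALCOQ}^+$ are fragments of $\mathcal{ALCOI}_{reg}[\emptyset]$ and $\mathcal{ALCOQ}_{reg}[\{\mathbb N\}]$, whose only path expressions are $s$ and $s^*$ for roles $s$. The logic $(\mathcal{ALCIQ}^-)^+$ has these path expressions and counting along $r$ and $r^*$ for role names $r$, but no nominals.

### 2.2 Queries and Finite Entailment

A *query* (UC2RPQ) is a finite disjunction of existentially quantified conjunctions of atoms $\pi(t,t')$. Here $t,t'$ are variables or individual names, and tests in $\pi$ use concept names. Queries may use inverses in both cases. A *UCQ$^+$* has only atoms $A(t)$, $t=t'$, $r(t,t')$, and $r^*(t,t')$; it can express $r^+$ with an extra variable.

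A *counter-model* for a KB $\mathcal K$ and a query $Q$ is a model of $\mathcal K$ that does not satisfy $Q$. The KB *finitely entails* $Q$ if there is no finite counter-model.

### 2.3 Normal Form

For the upper bounds, we turn assertions into CIs using nominals, and introduce names for all subconcepts and their negations. Individual names in $Q$ become variables tested for the name of the corresponding nominal. Each CI $A\sqsubseteq\neg\exists\pi.B$ is removed, and $A(x)\wedge\pi(x,y)\wedge B(y)$ is added to $Q$ as a disjunct.

This takes polynomial time and preserves finite entailment. It leaves Boolean CIs over concept names and nominals, and CIs
$$A\sqsubseteq{\ge}n\,\pi.B,\qquad A\sqsubseteq{\le}n\,L.B,$$
where $A$, $B$, and all tested concepts are names. We write $\|\mathcal K\|$ for the size of $\mathcal K$, $\mathsf{CN}$ for its set of concept names, and $N$ for the least positive integer above all numbers in it.

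## 3 Plan of Attack

We first describe the boundary. A *link* of $\mathcal L$ is a triple $(L,u,w)$ with $L\in\mathcal L$, $uw\in L$, and $w\ne\varepsilon$. View it as a path of fresh elements spelling $uw$, in which inverse roles give backward edges. Its first element is its *tip*, the element after $u$ is its *joint*, and the last is its *end*. The *comb* of a sequence of links is obtained by identifying the end of each link with the joint of the next.

**Definition 1 (tameness).** Take a sequence of $k\ge1$ links, and let $(L_i,u_i,w_i)_{i\in\mathbb Z}$ be its bi-infinite repetition. The sequence is *rigid* if, in the comb of this repetition, the end of link $j$ is not an $L_i$-successor of the tip of link $i$ whenever $j\ne i$ and $j\equiv i\pmod k$. The set $\mathcal L$ is *tame* if it has no rigid sequence.

A set $S\subseteq\mathbb N$ is *tame* if $0\notin S$ and there is $p\ge1$ such that $n+p\in S$ for all $n\in S$ with $n\ge2$.

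For example, $\{R_1^*,\dots,R_l^*\}$ is tame for finite sets of roles $R_1\subseteq\dots\subseteq R_l$: in any sequence, the tip of a link with the largest alphabet reaches all later ends. Any finite set of languages over a common alphabet that are recognized by finite groups is tame too. In contrast, the single link $((rs)^*,r,s)$ is rigid, and so is the sequence $(r^*,\varepsilon,r),(s^*,\varepsilon,s)$.

**Theorem 1.** *Fix a finite set $\mathcal L$ of regular languages over roles, and consider finite entailment of UC2RPQs over $\mathcal{ALCOI}_{reg}[\mathcal L]$ KBs.*

1. *If $\mathcal L$ is tame, the problem is in 3ExpTime. It is 2ExpTime-complete if, in addition, $\mathcal L$ uses no inverse roles or numbers are unary.*
2. *If $\mathcal L$ is not tame, the problem is undecidable.*

*Moreover, it is decidable whether a given $\mathcal L$ is tame.*

**Theorem 2.** *Fix a finite family $\mathbb S$ of ultimately periodic sets, each containing a number at least 2. Finite entailment of UC2RPQs over $\mathcal{ALCOQ}_{reg}[\mathbb S]$ KBs is 2ExpTime-complete if all members of $\mathbb S$ are tame, and undecidable otherwise.*

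**Theorem 3.** *Finite entailment of UCQ$^+$s is undecidable over $\mathcal{ALCOQ}^+$ KBs, and over $(\mathcal{ALCIQ}^-)^+$ KBs with a single role name.*

The 2ExpTime lower bounds hold already for $\mathcal{ALC}$ and UCQ$^+$s (Gogacz et al. 2020, Theorem 2); our correction does not affect that result. The rest takes four steps.

**I.** Section 4 shows that, under tameness, each element needs to keep track of only boundedly many others.

**II.** Section 5 uses this bound to reduce entailment to a graph problem without counting or nominals.

**III.** Section 6 solves the graph problem.

**IV.** Section 7 proves the undecidability claims.

## 4 Bounding Relevant Successors

We generalize the relevant successors that Gutiérrez-Basulto, Ibáñez-García, and Jung (2018) use for transitive roles. Fix a model of $\mathcal K$.

A *counter* is a pair $o=(M,B)$, where $M=\{w\mid uw\in L\}$ for some CI $A\sqsubseteq{\le}n\,L.B$ and some word $u$ over roles. There are $O(\|\mathcal K\|)$ counters. Let $\mathrm{Suc}_o(y)$ be the set of $M$-successors of $y$ in $B$.

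The counter is *active* at $y$ if the CI and $u$ can be chosen so that $y$ is a $u$-successor of an element of $A$. Then $|\mathrm{Suc}_o(y)|<N$. In Case I, we call all active counters *shared* at $y$. In Case Q, an active counter is shared if, moreover, $u$ can be chosen nonempty.

For a role $s$, let $os=(\{w\mid sw\in M\},B)$. If $o$ is active at $x$ and $y$ is an $s$-successor of $x$, then
$$os\text{ is shared at }y\quad\text{and}\quad \mathrm{Suc}_{os}(y)\subseteq\mathrm{Suc}_o(x).\tag{1}$$

An element $z$ is *relevant* for $y$ if $z\in\mathrm{Suc}_o(y)$ for some $o$ shared at $y$. The *seeds* of $x$ are $x$, the individuals, and the members of $\mathrm{Suc}_o(x)$ for $o$ active at $x$. The *bag* of $x$ is the closure of its seeds under taking relevant elements. The *width* of the model is the maximal size of a bag.

A *chain* is a sequence $y_0,\dots,y_\ell$ that starts at a seed of some $x$, has $y_i$ relevant for $y_{i-1}$, and is a shortest such sequence from the seeds of $x$ to $y_\ell$. Its elements are distinct. If $\ell\le\ell_0$ for all chains, the width is at most $(\|\mathcal K\|N)^{O(\ell_0+1)}$.

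### 4.1 Without Inverses

**Lemma 1.** *In Case Q with all members of $\mathbb S$ tame, if there is a finite counter-model, there is one of width $2^{\mathrm{poly}(\|\mathcal K\|)}$.*

*Proof.* We may assume that the input mentions a role name. Replace each element $y$ other than an individual by copies $(y,r)$, one per role name in the input, with the concept names of $y$. For each $r$-edge from $x$ to $y$, give every copy of $x$ an $r$-edge to $(y,r)$, or to $y$ if $y$ is an individual.

The projection to the original model is a homomorphism, so $Q$ remains false. Boolean CIs are preserved. Forward walks lift from every copy, so at-least CIs hold. As $0\notin S$, every $r^S$-successor is an individual or has the form $(y,r)$. The projection is injective on these elements, so at-most CIs hold too.

Take a $p$ that works for all members of $\mathbb S$, and a chain in the new model. Step $i$ uses a CI $A_i\sqsubseteq{\le}n_i\,r_i^{S_i}.B_i$, an $r_i$-walk of length $a_i\ge1$ from $A_i$ to $y_{i-1}$, and an $r_i$-walk of length $b_i\ge1$ from $y_{i-1}$ to $y_i\in B_i$, where $a_i+b_i\in S_i$.

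The elements $y_1,\dots,y_\ell$ are not individuals, so each has incoming edges over one role name only. Hence all $r_i$ coincide. If $\ell>p|\mathsf{CN}|$, there are $i<j$ such that $B_i=B_j$ and $p$ divides $b_{i+1}+\dots+b_j$. Since $a_i+b_i\ge2$, tameness gives $a_i+b_i+\dots+b_j\in S_i$. Thus $y_j$ is relevant for $y_{i-1}$, contradicting minimality. ∎

### 4.2 With Inverses

Fix a disjoint union of nondeterministic finite automata (NFAs) for the languages in $\mathcal L$. Its runs in a comb follow walks, possibly going back and forth.

The *behaviour* $\mu(W)$ of a finite nonempty sequence $W$ of links is the reachability relation of these runs, restricted to pairs (element, state) whose element is the first joint or the last end. Combs are glued at single points, so $\mu(W)$ and $\mu(W')$ determine $\mu(WW')$. After adding an identity for the empty sequence, $\mu$ is a morphism to a finite monoid. The *kind* of a link consists of its language and the analogous relation on its tip, joint, and end.

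Suppose $\mu(W)$ is an idempotent $e$. The *signature* of a position in $W$ consists of the behaviour of the part before it, the kind of its link, and the behaviour of the part after it.

Consider a comb $U_0WU_1W'U_2$ whose five factors have behaviour $e$, with one link marked in $W$ and one in $W'$, both of the same signature and with language $L$. Call the signature *forward* if the end of the second marked link is an $L$-successor of the tip of the first. Call it *backward* if the end of the first is an $L$-successor of the tip of the second. Splitting runs at gluing points shows that both properties depend only on the signature. A signature is *recurrent* if it is forward or backward.

**Lemma 2.** *The set $\mathcal L$ is tame iff every nonempty sequence with idempotent behaviour has a position with a recurrent signature. This condition is decidable.*

*Proof.* Let $\mathcal L$ be tame and $\mu(W)$ idempotent. As $WW$ is not rigid, the repetition of $W$ has an accepting run from the tip of a link to the end of the corresponding link at least two copies of $W$ away. This run is finite. It therefore lies in some $W^aWW^bWW^c$ with $a,b,c\ge1$, where the two links are in the two displayed copies of $W$. Their signature is recurrent.

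Conversely, every power of a rigid sequence is rigid, and some power $W$ has idempotent behaviour. A recurrent signature in $W$ would give a run in $W^5$ that violates rigidity.

Both the kind of $(L,u,w)$ and the condition $uw\in L$ are determined by the one-way and two-way transition relations of the automaton on $u$ and $w$. These form a computable finite monoid, so we can list all kinds and all recurrent signatures. The sequences of kinds that violate the condition are recognized by an NFA that computes prefix behaviours and guesses suffix behaviours. It remains to test this NFA for emptiness. ∎

By the factorization forest theorem, words have factorization trees of bounded height in which, at each node with more than two children, all children have the same idempotent image. We need the following immediate consequence.

**Fact 1 (Simon 1990).** *For each morphism from words to a finite monoid there is $c$ such that, for all $h\ge2$, each word longer than $h^c$ has $h$ consecutive nonempty factors with the same idempotent image.*

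**Lemma 3.** *In Case I with tame $\mathcal L$, every model has width $2^{\mathrm{poly}(\|\mathcal K\|,N)}$. If $\mathcal L$ is also inverse-free, the width is $2^{\mathrm{poly}(\|\mathcal K\|)}$.*

*Proof.* Step $i$ of a chain uses a CI $A_i\sqsubseteq{\le}n_i\,L_i.B_i$, an element $x_i\in A_i$, and walks
$$x_i\xrightarrow{u_i}y_{i-1}\xrightarrow{w_i}y_i\in B_i,$$
where $(L_i,u_i,w_i)$ is a link. The comb of these links maps homomorphically to the model, sending tips to the $x_i$ and ends to the $y_i$.

Let $g$ be the number of signatures, let $z\ge1$, and put $h=2g|\mathsf{CN}|z+1$. Suppose $\ell>h^c$. Fact 1 gives consecutive factors $W_1,\dots,W_h$ with the same idempotent behaviour. Using Lemma 2, mark a position with a recurrent signature in each even-numbered factor. Some $z$ marked positions $i_1<\dots<i_z$ have the same signature, hence the same language $L$, and the same concept name $B$.

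If this signature is forward, then $y_{i_1},\dots,y_{i_z}$ are distinct $L$-successors of $x_{i_1}$ in $B$. If it is backward, they are $L$-successors of $x_{i_z}$. For $z=N$ this violates a CI, so $\ell\le\mathrm{poly}(\|\mathcal K\|,N)$.

If $\mathcal L$ is inverse-free, take $z=2$. Runs only move forward, so the signature is forward, and the run from the tip of link $i_1$ begins by reading $u_{i_1}$. Hence $y_{i_2}$ is relevant for $y_{i_1-1}$, contradicting minimality. Thus $\ell\le\mathrm{poly}(\|\mathcal K\|)$. ∎

## 5 Eliminating Counting and Nominals

### 5.1 Networks

Fix finite nonempty sets $D$ of *directions* and $P$ of *states*. A *network* is a nonempty directed multigraph in which each node has exactly one outgoing edge per direction. Nodes and edges are labelled with bit strings of a fixed length. An edge $e$ with source $e_0$ and target $e_1$ also carries a binary relation $\Theta_e$ on $\{0,1\}\times P$.

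A *configuration* is a pair of a node and a state. Each $((i,p),(j,p'))\in\Theta_e$ gives a *move* $(e_i,p)\to(e_j,p')$. We write $\leadsto$ for reachability by zero or more moves. A *pattern* is a finite set of atoms $(x,p)\leadsto(y,p')$, where $x,y$ are variables. A *match* maps variables to nodes so that all atoms hold.

A *specification* $\Sigma$ lists $D$, $P$, the label length in unary, a set $\Phi$ of patterns, and a Boolean circuit. The circuit decides whether an edge is *legal* from its direction, its label, its relation, and the labels of its endpoints. A *solution* is a finite network in which all edges are legal and no pattern of $\Phi$ has a match.

**Lemma 4.** *Given $\mathcal K$, $Q$, and $K\ge1$, one can compute in time $\mathrm{poly}(\|\mathcal K\|,\|Q\|,N,K)$ a specification with $O(\|Q\|)$ atoms per pattern such that:*

1. *if there is a finite counter-model of width at most $K$, there is a solution;*
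2. *if there is a solution, there is a finite counter-model.*

The proof occupies the rest of this section. As in encodings for guarded logics (Grädel and Walukiewicz 1999), the elements of a bag receive local names.

### 5.2 Encoding Counter-Models

For each atom of $Q$, fix a *query NFA* with one initial and one final state. For each CI $\gamma$ of the form $A\sqsubseteq{\ge}n\,\pi.B$, fix a *witness NFA* for $\pi\cdot B?$ with initial state $q_\gamma$. State sets are disjoint, and empty transitions are treated as tests $\top?$. A *track* is a pair $(q,i)$, where $q$ is a state of a witness NFA and $1\le i\le N$.

Take a finite counter-model of width at most $K$ and order its domain linearly. Let $Z(x,q)$ be the set of elements at which a run from $(x,q)$ can end in a final state. The track $(q,i)$ is *live* at $x$ if $|Z(x,q)|\ge i$. Its *goal* is then the $i$th least element $z$ of $Z(x,q)$.

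A live track has an *instruction*. It is $\mathsf{stop}$ if $q$ is final and $z=x$. Otherwise, let $(x,q)\xrightarrow{\sigma}(y,q')$ begin a shortest run to a final state at $z$. Since $z\in Z(y,q')\subseteq Z(x,q)$, the element $z$ is the goal at $y$ of a track $t'=(q',i')$ with $i'\le i$. The instruction is $(\sigma,t')$, and $y$ is the *next element* of the track.

The *profile* of an element lists its concept names, its individual name if any, its active and shared counters, and its live tracks with their instructions.

We build a network whose nodes are the elements. Number the bag of $x$, giving $x$ the number 1, and call these numbers *registers*. The label of $x$ stores the profile of each register $i$. It also stores the set $\mathrm{Suc}_o$ of that register's element, as a set of registers $\mathrm{Suc}_o(x,i)$. It does so for all shared $o$ and, when $i=1$, for all active $o$.

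The directions are $1,\dots,K$ and the tracks. Direction $i$ leads to the element in register $i$, and a track leads to its next element. If these are undefined, the edge is a loop. Each edge is labelled with the partial injection $\iota$ that pairs registers holding the same element.

### 5.3 The Specification

The *control states* are the states of the query NFAs, the tracks $t$, a copy $\bar t$ of each track, and $\mathsf{end}$. A state of the specification is a pair of a register number and a control state. An edge from $u$ to $v$ labelled $\iota$ is legal if all labels have the format above and the following hold.

**(L1)** Each individual occurs in exactly one register of $u$, and no register has two. Shared counters are active, and in Case I active counters are shared. The profile of $(u,1)$ satisfies the Boolean CIs. Instructions follow transitions of the witness NFAs and stop only in final states.

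**(L2)** Suppose $A$ is in the profile of $(u,1)$. For each CI $A\sqsubseteq{\le}n\,L.B$, the counter $o=(L,B)$ is active there and $|\mathrm{Suc}_o(u,1)|\le n$. For each CI $\gamma$ of the form $A\sqsubseteq{\ge}n\,\pi.B$, the tracks $(q_\gamma,1),\dots,(q_\gamma,n)$ are live there.

**(L3)** If $o=(M,B)$ is active at $(u,1)$, $\varepsilon\in M$, and $B$ is in its profile, then $1\in\mathrm{Suc}_o(u,1)$.

**(L4)** The map $\iota$ is defined on the registers of individuals. If $\iota(i)=j$, then $(u,i)$ and $(v,j)$ have the same profile, and $\iota$ maps $\mathrm{Suc}_o(u,i)$ bijectively onto $\mathrm{Suc}_o(v,j)$ for each shared $o$. If the direction is a register $i$ of $u$, then $\iota(i)=1$.

**(L5)** Suppose the direction is a track with instruction $(\sigma,t')$ at $(u,1)$. Then $t'$ is live at $(v,1)$. If $\sigma$ is a test, it holds in the profile of $(u,1)$ and $\iota(1)=1$. If $\sigma$ is a role, then for each $o$ active at $(u,1)$, the counter $o\sigma$ is shared at $(v,1)$ and
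$$\mathrm{Suc}_{o\sigma}(v,1)\subseteq\iota(\mathrm{Suc}_o(u,1)).$$
In Case I, the condition for roles also holds with $(v,u,\sigma^-,\iota^{-1})$ in place of $(u,v,\sigma,\iota)$.

**(L6)** The relation $\Theta_e$ consists of the pairs describing the following moves:

- $(u,i,c)\to(v,\iota(i),c)$ and its converse, for all $i$ in the domain of $\iota$ and all control states $c$;
- $(u,1,p)\to(u,1,p')$, for each query transition from $p$ to $p'$ on a test true in the profile of $(u,1)$;
- $(u,1,t)\to(u,1,\mathsf{end})$, if the direction is a track $t$ with instruction $\mathsf{stop}$;
- $(u,1,t)\to(u,1,\bar t)$ and $(u,1,\bar t)\to(v,1,t')$, if the direction is a track $t$ with instruction $(\sigma,t')$;
- if in the last item $\sigma$ is a role, also $(u,1,p)\to(v,1,p')$ for each query transition $p\xrightarrow{\sigma}p'$, and $(v,1,p)\to(u,1,p')$ for each query transition $p\xrightarrow{\sigma^-}p'$.

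There are three sorts of forbidden patterns. All their states use register 1, which we omit.

**(P1)** Each disjunct of $Q$, with every atom $\pi(x,y)$ replaced by $(x,p)\leadsto(y,p')$, where $p,p'$ are the initial and final states of its NFA.

**(P2)** The atom $(x,\bar t)\leadsto(x,t)$, for each track $t$.

**(P3)** The two atoms $(x,(q_\gamma,i))\leadsto(y,\mathsf{end})$ and $(x,(q_\gamma,j))\leadsto(y,\mathsf{end})$, for each $\gamma$ and $i\ne j$.

Labels have polynomial length and legality is checkable in polynomial time, so the specification can be computed as claimed.

In the network of Section 5.2, all edges are legal by the definition of bags and by (1). Moves that follow $\iota$ preserve the element represented, and the other moves are steps of runs in the model. So a match of (P1) would satisfy $Q$. Following an instruction preserves the goal and shortens the distance to it, which excludes (P2). The two tracks in (P3) cannot have the same goal, so (P3) has no match either. This proves item 1.

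### 5.4 Decoding Solutions

Take a solution. We may assume it is connected, because each connected component is a solution. Identify $(u,i)$ with $(v,\iota(i))$ along every edge. The resulting classes form the domain of an interpretation $\mathcal J$.

By (L4), each class has a profile, which determines its concept names. By (L1), (L4), and connectedness, each individual names exactly one class, and different individuals name different classes.

By (L4), each class $x$ contains a pair $(u_x,1)$. Choose one, and call $u_x$ the *owner* of $x$. Only owners create role edges. If a track has instruction $(s,t')$ at $x$, where $s$ is a role, and its edge leads from $u_x$ to $v$, make the class of $(v,1)$ an $s$-successor of $x$.

*Boolean CIs and the query.* The Boolean CIs hold by (L1). Moves can travel within a class without changing the control state. So a run of a query NFA in $\mathcal J$ from $(x,p)$ to $(y,p')$ gives $(u_x,1,p)\leadsto(u_y,1,p')$. By (P1), $\mathcal J$ does not satisfy $Q$.

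*At-least CIs.* Let $\gamma$ be $A\sqsubseteq{\ge}n\,\pi.B$ and let $x\in A$. For $i\le n$, follow instructions from the track $(q_\gamma,i)$ at $x$, always using the edge of the current owner. This gives a run in $\mathcal J$ that is traced by moves. By (P2), no pair of an element and a track repeats. The run therefore stops, at a $\pi$-successor of $x$ in $B$. By (P3), the $n$ runs stop at distinct elements.

*At-most CIs.* For $o$ active in the profile of $x$, let $X_o(x)$ be the set of classes of the registers in $\mathrm{Suc}_o(u_x,1)$. If $o$ is shared, then by (L4) every representative of $x$ gives this same set.

Let $y$ be an $s$-successor of $x$, where $s$ is a role name in Case Q. We claim that $os$ is shared in the profile of $y$ and
$$X_{os}(y)\subseteq X_o(x).$$
If the owner of $x$ created the edge, this follows from (L5) and the independence of $X_{os}(y)$ from the representative. Otherwise we are in Case I, and the owner of $y$ created the edge with the letter $s^-$. Then $o$ is shared too, and the last sentence of (L5) applies.

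By induction on the length of a walk, with (L3) as the base, $X_{(M,B)}(x)$ contains all $M$-successors of $x$ in $B$. Now (L2) gives the at-most CIs. This completes the proof of Lemma 4. ∎

## 6 Base Case

**Lemma 5.** *For a specification $\Sigma$ with at most $m\ge1$ atoms per pattern, the existence of a solution is decidable in time $2^{|\Sigma|^{O(m)}}$.*

Like Bárány and Bojańczyk (2012), we first find a finite graph with a suitable unravelling, and then pass to a finite cover. The cover is a product with a finite group, as in Otto (2004).

### 6.1 Certificates

Assume that the patterns of $\Phi$ use variables among $x_1,\dots,x_{2m}$, and add a variable $\star$. Let $\Pi$ be the set of all patterns over these variables with at most $m$ atoms. Then $|\Pi|\le|\Sigma|^{O(m)}$. We annotate each node $v$ with a preorder $R_v$ on $P$ and a set $\Pi_v\subseteq\Pi$, and each edge $e$ with a preorder $R_e$ on $\{0,1\}\times P$. The sets $\Pi_v$ adapt the query labellings of Gogacz et al. (2020).

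A *split* of $\varphi\in\Pi$ at an edge $e$ and a side $i\in\{0,1\}$ is a pair $(\varphi',\varphi'')$ obtained as follows. Choose a set $Y$ of variables with $\star\notin Y$, and distribute each atom $(x,p)\leadsto(y,p')$.

- If $x,y\notin Y$, put it in $\varphi'$. If $x,y\in Y$, put it in $\varphi''$.
- If only $y$ is in $Y$, choose $((i,q),(1-i,q'))\in R_e$. Put $(x,p)\leadsto(\star,q)$ in $\varphi'$ and $(\star,q')\leadsto(y,p')$ in $\varphi''$.
- If only $x$ is in $Y$, choose $((1-i,q),(i,q'))\in R_e$. Put $(x,p)\leadsto(\star,q)$ in $\varphi''$ and $(\star,q')\leadsto(y,p')$ in $\varphi'$.

Both parts belong to $\Pi$. A *saturated move* is defined like a move, from a pair in $R_e$ instead of $\Theta_e$. It is *strict* if the converse pair is not in $R_e$.

**Definition 2 (certificate).** A *certificate* is a finite annotated network with legal edges such that:

- **(C1)** $\Theta_e\subseteq R_e$, and $((i,p),(i,p'))\in R_e$ iff $(p,p')\in R_{e_i}$;
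- **(C2)** $\Pi_v\cap\Phi=\emptyset$, and $\Pi_v$ contains each pattern of $\Pi$ all of whose atoms $(x,p)\leadsto(y,p')$ have $(p,p')\in R_v$;
- **(C3)** if $(\varphi',\varphi'')$ is a split of $\varphi$ at $e$ and $i$, with $\varphi'\in\Pi_{e_i}$ and $\varphi''\in\Pi_{e_{1-i}}$, then $\varphi\in\Pi_{e_i}$;
- **(C4)** no cycle of saturated moves contains a strict move.

**Lemma 6.** *Every solution can be annotated to form a certificate.*

*Proof.* Let $R_v$ and $R_e$ record $\leadsto$ between the configurations at $v$ and at the endpoints of $e$. Let $\Pi_v$ consist of the patterns that have a match with $\star\mapsto v$. Conditions (C1) and (C2) are immediate. For (C3), the two parts share no variable except $\star$, so their matches combine. For (C4), the target of a move on a cycle reaches its source, so the move is not strict. ∎

### 6.2 Recognizing Certificates

We use alternating parity automata on node-labelled undirected graphs. In each step, the player who owns the current state picks a transition applicable to the current label, and accordingly stays or moves to a neighbour of their choice.

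**Fact 2 (Bojańczyk 2002; see Bárány and Bojańczyk 2012, Theorem 2).** *It is decidable in exponential time whether such an automaton accepts some finite graph.*

**Lemma 7.** *The existence of a certificate is decidable in time $2^{|\Sigma|^{O(m)}}$.*

*Proof.* At polynomial cost, the automata can work on graphs with bit strings on nodes and directed edges labelled by $D$. Mark the actual nodes with a special label. Read bit $j$ as set if the node has a neighbour labelled $j$. Read a path between actual nodes through two vertices labelled $(d,0)$ and $(d,1)$ as a $d$-edge.

Let each node store its own label and annotation. For each direction, let it also store all data of its outgoing edge and a copy of the label and annotation of the target. This takes $|\Sigma|^{O(m)}$ bits. At every reachable node, the automaton checks three things.

1. The stored data satisfy legality and (C1)–(C3). This is a circuit of size $|\Sigma|^{O(m)}$, evaluated by alternation.
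2. For each $d$ there is a $d$-successor, and every $d$-successor agrees bit by bit with the stored copy.
3. No sequence of saturated moves from this node has infinitely many strict moves.

For the third check, the automaton remembers a state from $P$ and the universal player chooses the moves. A move across an edge, in either direction, is checked against the data at the source of the edge. A move within one side is checked against $R_v$, as (C1) permits. The parity condition rejects plays with infinitely many strict moves.

The automaton has size $|\Sigma|^{O(m)}$. In a finite network, the third check is equivalent to (C4), so every certificate is accepted. Conversely, take an accepted finite graph, keep its reachable nodes, and keep one edge per node and direction. Deleting edges creates no cycles, so the result is a certificate. ∎

### 6.3 Turning Certificates into Solutions

A certificate may still match forbidden patterns. We remove these matches by taking a cover.

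Let $G$ be a connected certificate, and let $F$ be the free group generated by its edges. For a normal subgroup $U$ of $F$, the network $G_U$ has nodes $(v,g)$, where $v$ is a node of $G$ and $g\in F/U$. For each edge $e$ and each $g$, it has an edge from $(e_0,g)$ to $(e_1,ge)$. All data are inherited from $G$, so all edges are legal and (C1)–(C3) hold.

In this subsection, reachability and matches refer to *saturated* moves. By (C1), it suffices to exclude such matches.

**Lemma 8.** *No pattern of $\Phi$ has a match in $G_{\{1\}}$.*

*Proof.* A non-backtracking walk in $G_{\{1\}}$ spells a reduced word, so this network is a forest. Since $G$ is connected, left multiplication by elements of $F$ maps any component isomorphically onto any other. We can thus work in a single tree.

First, $(v,p)\leadsto(v,p')$ implies $(p,p')\in R_v$. We use induction on the number of moves. For at most one move, use reflexivity and (C1). If the walk visits $v$ in between, split it there and use transitivity. Otherwise, it leaves through an edge $e$ to a neighbour $u$ and returns from $u$ through $e$. Its middle part is recorded in $R_u$ by induction. Now use (C1) and transitivity of $R_e$.

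Second, if $\varphi\in\Pi$ has a match with $\star\mapsto v$, then $\varphi\in\Pi_v$. We use induction on the size of the least subtree containing $v$ and the image of the match. For a single node, use the first claim and (C2).

Otherwise, choose an edge $e$ of this subtree between $v$ and a neighbour $u$. Let $Y$ consist of the variables mapped to the side of $u$. A walk witnessing an atom with endpoints on different sides contains a move across $e$ in the corresponding direction. These moves define a split $(\varphi',\varphi'')$. Its parts have matches with $\star\mapsto v$ and $\star\mapsto u$, respectively, whose images span smaller subtrees. Induction and (C3) give $\varphi\in\Pi_v$.

The lemma follows because $\Pi_v\cap\Phi=\emptyset$. ∎

**Fact 3 (Herwig and Lascar 2000, Section 3; see Etedadialiabadi and Gao 2019, Section 3.1).** *Let $F$ be a finitely generated free group. Consider a finite system of equations $z'H=zfH$, where $z,z'$ are unknowns, and the element $f\in F$ and the finitely generated subgroup $H$ depend on the equation. If the system has no solution in $F$, then there is a normal subgroup $U$ of finite index such that it has no solution after each $H$ is replaced by $HU$.*

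**Lemma 9.** *If there is a certificate, there is a solution.*

*Proof.* A connected component of a certificate is a certificate, so take $G$ as above. Give the saturated move arising from $((i,p),(j,p'))\in R_e$ the *weight* $e^{j-i}\in F$. A walk between configurations of $G$ lifts to $G_U$ from any starting group coordinate, and multiplies that coordinate by the product of its weights.

Each non-strict move has a non-strict converse of inverse weight. Hence the weights of non-strict closed walks at a configuration $c$ form a subgroup $H_c$. It is finitely generated, being an image of the fundamental group of a finite graph. If there is a non-strict walk from $c$ to $c'$, fix the weight $f_{c,c'}$ of one. The weights of all such walks then form the coset $f_{c,c'}H_{c'}$.

By (C4), a walk uses each strict move at most once. A *plan* for $\varphi\in\Phi$ maps its variables to nodes of $G$ and lists, for each atom, the strict moves of some walk in $G$ that witnesses it. There are finitely many plans.

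For each plan, introduce an unknown for the group coordinate of each variable, and of both endpoints of each listed move. Write the following equations, in which $z$ and $z'$ are the unknowns before and after the part of the walk concerned:

- $z'=zf$ for a strict move of weight $f$, an equation over the trivial subgroup;
- $z'H_{c'}=zf_{c,c'}H_{c'}$ for each remaining, possibly empty, non-strict segment from $c$ to $c'$.

A solution of this system in $F$ would give a match in $G_{\{1\}}$. By Lemma 8, there is none. Apply Fact 3 to each system, and let $U$ be the intersection of the resulting subgroups. It is normal and has finite index.

A match of $\varphi\in\Phi$ in $G_U$ would project to a plan. Representatives of its group coordinates would solve that plan's system with each $H$ replaced by $HU$, which is impossible. So the finite network $G_U$ is a solution. ∎

### 6.4 Wrapping Up

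Lemmas 6, 7, and 9 prove Lemma 5. Note that the algorithm never constructs $G_U$.

To decide finite entailment, take the width bound $K$ from Lemma 1 or 3, and apply Lemmas 4 and 5. In Case Q, and in Case I with inverse-free $\mathcal L$ or unary numbers, $K$ is singly exponential. So is $|\Sigma|^{O(m)}$, and the running time is doubly exponential. Otherwise $K$ is at most doubly exponential, and the time is triply exponential. Together with Lemma 2, this proves the positive parts of Theorems 1 and 2.

## 7 Undecidability

A *tiling system* is a finite set $T$ of tiles with relations $H,V\subseteq T^2$. A *periodic tiling* is a map $\mathbb Z_k^2\to T$, for some $k\ge1$, in which horizontal neighbours respect $H$ and vertical neighbours respect $V$.

**Fact 4 (Gurevich and Koryakov 1972).** *It is undecidable whether a tiling system has a periodic tiling.*

Suppose a finite nonempty set is labelled with tiles and has commuting functions $h,v$ that respect $H,V$. Then there is a periodic tiling. Indeed, choose any element $x$ and $k\ge1$ with $h^k$ and $v^k$ idempotent, and give $(i,j)$ the tile of $h^{k+i}v^{k+j}(x)$.

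We treat tiles as pairwise disjoint concept names, and write $H(t)$ and $V(t)$ for the unions of the tiles allowed after $t$.

### 7.1 Defining Inequality

Like Rudolph (2016), we close grid squares by expressing inequality with a path query. An *inequality gadget* consists of a KB $\mathcal K_0$ containing an assertion $X(a)$, a query $Q_0$, and a query $\mathsf{neq}(x,y)$ with two free variables, such that:

- **(G1)** in every finite counter-model, all pairs of distinct elements of $X$ satisfy $\mathsf{neq}$;
- **(G2)** there are finite counter-models with arbitrarily large $X$ in which $\mathsf{neq}(x,x)$ never holds.

**Lemma 10.** *If one of our logics has an inequality gadget, finite entailment is undecidable for it. If $Q_0$ and $\mathsf{neq}$ are UCQ$^+$s, this holds for UCQ$^+$s.*

*Proof.* Using fresh symbols, add to $\mathcal K_0$ that $a$ has a tile, and add $t\sqsubseteq X\sqcap\exists h.H(t)\sqcap\exists v.V(t)$ for $t\in T$. Take the union of $Q_0$ and
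$$h(x,y)\wedge v(y,z)\wedge v(x,y')\wedge h(y',z')\wedge\mathsf{neq}(z,z').$$
In a finite counter-model, choose an $h$-witness and a $v$-witness for each tiled element. By (G1) these functions commute, so there is a periodic tiling. Conversely, place a tiled torus on distinct elements of $X$, including $a$, in a sufficiently large model from (G2). ∎

**Lemma 11.** *If $\mathcal L$ is not tame, $\mathcal{ALCOI}_{reg}[\mathcal L]$ has an inequality gadget.*

*Proof.* Take a rigid sequence $(L_i,u_i,w_i)_{1\le i\le k}$ and concept names $A_i$, with indices modulo $k$. Put $X=A_0$ and
$$\nu=A_0?\,w_1\,A_1?\cdots w_k\,A_k?.$$
Write $\pi^-$ for the converse of a path expression $\pi$. The KB contains $X(a)$ and
$$A_{i-1}\sqsubseteq\exists u_i^-.({\le}1\,L_i.A_i),\qquad X\sqsubseteq\exists(\nu^-)^*.\{a\}.$$
Let $Q_0$ be the empty disjunction, and let $\mathsf{neq}(x,y)$ be $\nu^+(x,y)\vee\nu^+(y,x)$.

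Since $u_iw_i\in L_i$, each element of $A_{i-1}$ has at most one $w_i$-successor in $A_i$. So $\nu$ is a partial function, and every element of $X$ has the form $\nu^j(a)$. This gives (G1).

For (G2), keep links $1,\dots,mk+1$ of the bi-infinite comb. Let $a$ be the joint of link 1, which is the end of link 0. For $0\le j\le mk$, put the end of link $j$ in $A_j$. By rigidity, the only possible $L_j$-successor in $A_j$ of the tip of link $j$ is its own end. Hence the first CIs hold, and $\nu$ is a simple path from $a$ through the $m+1$ elements of $X$. ∎

This completes the proof of Theorem 1.

### 7.2 Counting the Starting Point

**Lemma 12.** *If some $S\in\mathbb S$ contains $0$ and a number $n\ge2$, then $\mathcal{ALCOQ}_{reg}[\mathbb S]$ has an inequality gadget whose queries are UCQ$^+$s.*

*Proof.* The KB contains $X(a)$ and
$$\begin{aligned}
X'&\equiv X\sqcap\neg\{a\},\qquad \top\sqsubseteq{\le}1\,r.\top\sqcap{\le}1\,s.\top,\\
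X'&\sqsubseteq\exists s.(Y\sqcap\exists s^{n-1}.X')\sqcap{\le}1\,s^S.X'\sqcap\exists c.X,\\
Y&\sqsubseteq\exists r.(X\sqcap\exists r^{n-1}.Y)\sqcap{\le}1\,r^S.Y.
\end{aligned}$$
Let $\mathsf{neq}(x,y)$ be $c^+(x,y)\vee c^+(y,x)$. Let $Q_0$ be the union of $c^+(x,x)$ and
$$s(z,y)\wedge r(y,x)\wedge c(z,x')\wedge\mathsf{neq}(x,x').$$

Consider a finite counter-model. For $z\in X'$, both $z$ and $s^n(z)$ are $s^S$-successors of $z$ in $X'$, so they are equal. Thus $s$ is injective on $X'$. Likewise $r$ is injective on $Y$. So $f(z)=r(s(z))$ is an injection from $X'$ to $X$.

For each element of $X'$, choose a $c$-successor in $X$ as its parent. As $c$ is acyclic, this makes $X$ a tree with root $a$. Suppose the tree branches, and let $b$ be the branching node nearest the root. Every other node is an ancestor or a descendant of $b$, and so is related to $b$ by $\mathsf{neq}$. Because $Q_0$ is false, each child $z$ of $b$ has $f(z)=b$. This contradicts injectivity. Hence the tree is a path, which gives (G1).

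For (G2), take $X=\{x_0,\dots,x_m\}$ with $x_0=a$, and $Y=\{y_1,\dots,y_m\}$. For $i\ge1$, add a $c$-edge from $x_i$ to $x_{i-1}$, an $s$-cycle beginning $x_i,y_i$, and an $r$-cycle beginning $y_i,x_{i-1}$. Complete each cycle to length $n$ with fresh elements. ∎

For $S=\mathbb N$ and $n=2$ the KB is in $\mathcal{ALCOQ}^+$, which proves the first half of Theorem 3.

The construction also exposes a faulty step in Gogacz et al. (2020). At the end of their Section 5, the outgoing edges of an element $e$ are redirected to the successors of a similar element $e'$. If $e'$ lies on a cycle, then $e$ now reaches both itself and $e'$, which can violate $A\sqsubseteq{\le}1\,r^*.A$.

### 7.3 Isolated Lengths

The remaining case of Theorem 2 is an ultimately periodic $S$ for which no $p$ satisfies Definition 1. Choose $p\ge1$ such that $k\in S\Leftrightarrow k+p\in S$ for all $k\ge p$. There is $n\in S$ with $n\ge2$ and $n+p\notin S$. Then $n<p$, and $n$ is the only member of $S$ in its class modulo $p$.

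Colours now let us count along $r^n$, and we enforce a grid in the spirit of Baader and Sattler (1999). The KB says that the tiles partition the domain, and so do the colours $C_{i,j}$ for $(i,j)\in\mathbb Z_p^2$. It also contains
$$\begin{aligned}
C_{i,j}&\sqsubseteq\exists r.C_{i+1,j}\sqcap\exists r.C_{i,j+1}\sqcap{\le}1\,r^S.C_{i+n-1,j+1},\\
C_{i,j}\sqcap t&\sqsubseteq\forall r^{n-1}.(\neg C_{i+n-1,j}\sqcup H(t))\sqcap\forall r.(\neg C_{i,j+1}\sqcup V(t)).
\end{aligned}$$

In a finite model, choose witnesses $f(x)$ and $v(x)$ for the two existential restrictions, and let $h=f^{n-1}$. The at-most restriction gives $h(v(x))=v(h(x))$. So there is a periodic tiling.

Conversely, let $\tau$ tile $\mathbb Z_k^2$. Take the torus of side $kp(n-1)$, with $r$-edges to the right and upwards. Colour it by coordinates modulo $p$, and give $(i,j)$ the tile $\tau(\lfloor i/(n-1)\rfloor,j)$. An $r^S$-walk from colour $(i,j)$ to colour $(i+n-1,j+1)$ has length congruent to $n$ modulo $p$, hence equal to $n$. As $n<p$, it makes exactly one upward step, so its endpoint is unique. Likewise, a walk of length $n-1$ to colour $(i+n-1,j)$ is horizontal. Thus all CIs hold.

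So already finite satisfiability is undecidable here. This completes the proof of Theorem 2. ∎

### 7.4 Inverses instead of Nominals

For the second half of Theorem 3, take $O(a)$, $O\sqsubseteq X$, and
$$\begin{aligned}
\top&\sqsubseteq\exists r^*.O\sqcap{\le}1\,r^*.O,\\
X&\sqsubseteq\neg Z\sqcap\exists r.X\sqcap{\le}1\,r.\top\sqcap\exists(r^-)^*.O\sqcap\exists r^-.Z,\\
Z&\sqsubseteq\exists r.X\sqcap{\le}1\,r.X\sqcap(\exists r.O\sqcup\exists r.Z).
\end{aligned}$$
Consider a finite connected model. The endpoints of each edge reach the same element of $O$, so $O=\{a\}$. Hence $X$ is a single cycle $x_m\to\dots\to x_0\to x_m$ with $x_0=a$. Call an element of $Z$ a *shadow* of its unique $r$-successor in $X$.

Let $\mathsf{neq}(x,y)$ say that a nonempty $r$-walk leads from a shadow of one of $x,y$ to a shadow of the other. Let $Q_0$ say that some shadow lies on a cycle, or that some edge leads from a shadow of $x$ to a shadow of $y$ where $\mathsf{neq}(r(x),y)$. Both are UCQ$^+$s.

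Suppose $Q_0$ is false. Then every shadow has a walk within $Z$ to a shadow of $x_0$. We show by induction on $i$ that $\mathsf{neq}(x_i,x_l)$ holds for all $l\ne i$. For $l<i$, use symmetry. For $j<i$, the induction hypothesis implies that every edge within $Z$ that enters a shadow of $x_j$ starts at a shadow of $x_{j+1}$. So for $l>i$, a walk within $Z$ from a shadow of $x_l$ to a shadow of $x_0$, read backwards, visits shadows of $x_0,\dots,x_i$. This gives (G1) for connected counter-models.

For (G2), give each $x_i$ one shadow $z_i$, with edges $z_m\to\dots\to z_0$.

Now repeat the proof of Lemma 10, representing an $h$-edge between $x,y\in X$ by $r$-edges $x\leftarrow p\to p'\to y$, where $p$ and $p'$ belong to fresh concept names $P_h$ and $P'_h$. The concept $\exists h.C$ becomes
$$\exists r^-.(P_h\sqcap\exists r.(P'_h\sqcap\exists r.C)),$$
and the atom $h(x,y)$ becomes the conjunctive query describing this configuration. Treat $v$ likewise. In the intended model the auxiliary elements reach $a$ and no shadow, so they do not disturb the gadget. Since $r$ is the only role name, every counter-model can be restricted to the connected component of $a$, where (G1) holds. This completes the proof of Theorem 3. ∎

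## 8 Outlook

We have determined which finite sets of regular languages can be counted in $\mathcal{ALCOI}_{reg}$, and which non-local sets of path lengths can be counted in $\mathcal{ALCOQ}_{reg}$, without losing decidability of finite UC2RPQ entailment.

Three questions remain. For tame languages with inverses and binary numbers, our bounds leave a gap between 2ExpTime and 3ExpTime. For $\mathcal{ALCOQ}_{reg}$, we have not classified counted languages that mix role names. Finally, we do not settle $\mathcal{ALCQ}^+$, which counts along reflexive closures but has no nominals: the redirection step discussed in Section 7.2 fails for it too, while our undecidability proofs need nominals or inverses.
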